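\documentclass[preprint,12pt,authoryear]{elsarticle}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath, amsthm, amssymb}
\usepackage{hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\diff}{\,\mathrm{d}}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newdefinition{remark}{Remark}
\newdefinition{example}{Example}

\begin{document}

\begin{frontmatter}

\title{Sharp Mixing Bounds from Physical Dependence for Triangular Arrays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For triangular arrays with a score in $L^q$, the best possible bound on the $\beta$-mixing coefficients in terms of the physical dependence measure of order $p$ is determined up to a constant factor, for all $p,q\in[1,\infty)$ and every rate of decay. This corrects and extends the main theorem of Heinrichs (2026), which concerns $p=q=1$ and is shown to be false as stated. In that case, dependence of order $h^{-\kappa}$ at lag $h$ guarantees $\beta$-mixing if and only if $\kappa>3$, even for stationary sequences. For $p=q=2$, the critical exponent is $3/2$. The upper bound rests on a dimension-free inequality between the total variation and Wasserstein distances, valid for every norm.
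\end{abstract}

\end{frontmatter}

%% ====================
\section{Introduction} \label{sec:intro}
%% ====================

Limit theorems for time series are commonly stated either under a mixing condition \citep{rosenblatt1956,volkonskii1959} or in terms of the physical dependence measure $\delta_p$ of \cite{wu2005}. The latter is usually easier to compute, so it is useful to know when it controls the former. The opposite direction is the subject of \cite{hill2025}.

Some smoothness is needed, since an autoregression with Bernoulli innovations may fail to be strongly mixing \citep{andrews1984}. For linear processes with smooth innovations, \cite{gorodetskii1977}, \cite{withers1981} and \cite{pham1985} derived mixing rates from the decay of the coefficients, and \cite{fryzlewicz2011} treated ARCH processes. These arguments use the form of the model. For general non-linear filters, \cite{heinrichs2026} stated the bound
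\begin{equation}\label{eq:claim}
	\beta(k)\le C\Big(D\sum_{h\ge k}\delta_1(h)\Big)^{1/2},
\end{equation}
where $C$ is an absolute constant and $D$ controls the derivatives of the marginal and conditional densities in $L^1$. We show that \eqref{eq:claim} is false, and that its hypotheses do not even imply strong mixing.

Our main result is the optimal bound that takes its place. It requires less regularity, namely a score bounded in $L^q$ for some $q\ge1$. It allows physical dependence of any order $p$, and it is attained up to a constant for every prescribed rate of decay. In particular, the condition $\delta_p(h)=O(h^{-\kappa})$ guarantees $\beta$-mixing if and only if $\kappa$ exceeds a critical exponent $\kappa^*$, and the optimal rate is then $k^{-(\kappa-\kappa^*)/2}$. Some values of $\kappa^*$ are as follows.
\begin{equation*}
	\begin{array}{c|ccc}
		 & p=1 & p=2 & p>2\\ \hline
		q=1 & 3 & 2 & 3/2+1/p\\
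		q=2 & 5/2 & 3/2 & 3/2
	\end{array}
\end{equation*}

From \cite{heinrichs2026} we take the plan of passing from a coupling to the Wasserstein distance, and from there to total variation. The first step is also that of \cite{dedecker2005}. For the second step we use optimal transport, which gives a constant depending neither on the dimension nor on the norm.

%% ====================
\section{Main Results} \label{sec:main}
%% ====================

Let $(\eps_i)_{i\in\Z}$ and $(\eps_i^*)_{i\in\Z}$ be independent i.i.d.\ sequences with the same law. Write $\Fc_i=(\eps_k)_{k\le i}$, and let $\Fc_i^{[h]}$ be obtained from $\Fc_i$ by replacing $\eps_{i-h}$ with $\eps_{i-h}^*$. For a real-valued array $X=\{(X_{i,n})_{i=1,\dots,n}\}_{n\in\N}$ of the form $X_{i,n}=G_{i,n}(\Fc_i)$, the \textit{physical dependence measure of order $p$} is
\begin{equation*}
	\delta_p(h)=\sup_{i,n}\big\|G_{i,n}(\Fc_i)-G_{i,n}(\Fc_i^{[h]})\big\|_p,\qquad h\in\N,
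\end{equation*}
where $\|Y\|_p=\ex[|Y|^p]^{1/p}$. This covers the locally stationary arrays of \cite{zhou2009}, where $G_{i,n}=G(i/n,\cdot)$, and stationary sequences, where $G_{i,n}=G$. We allow vector-valued innovations. This makes no difference, as they can be coded by real ones.

For random vectors $U$ and $V$, let
\begin{align*}
	\alpha(U,V)&=\sup_{A,B}|\pr(U\in A,V\in B)-\pr(U\in A)\pr(V\in B)|,\\
	\beta(U,V)&=\sup_{A}|\pr_{(U,V)}(A)-(\pr_U\otimes\pr_V)(A)|,
\end{align*}
with suprema over Borel sets. The coefficients $\alpha(k)$ and $\beta(k)$ are the suprema of these quantities over $n\in\N$ and $1\le j\le n-k$, with
\begin{equation}\label{eq:UV}
	U=(X_{1,n},\dots,X_{j,n}),\qquad V=(X_{j+k,n},\dots,X_{n,n}).
\end{equation}
The array is \textit{strongly mixing} if $\alpha(k)\to0$, and \textit{$\beta$-mixing} if $\beta(k)\to0$. Both sequences are non-increasing, and $2\alpha(k)\le\beta(k)$. Moreover, a function of $U$ and a function of $V$, both bounded by $1$, have covariance at most $4\alpha(U,V)$ \citep[see][]{doukhan1994}.

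Theorem 1 of \cite{heinrichs2026} asserts \eqref{eq:claim} for centered locally stationary arrays with $\sum_h\delta_1(h)<\infty$ that satisfy the following condition.
\begin{enumerate}
	\item[(H)] There are weights $w_m>0$ with $\sum_m w_m\le1$ such that, for all $U,V$ as in \eqref{eq:UV}, the bound $\sum_m w_m\int|\partial_m f|\le D$ holds for the density $f$ of $V$, and almost surely for the conditional density $f$ of $V$ given $U$.
\end{enumerate}

\begin{example}\label{ex:counter}
	Let $X_i=\eps_i+\rho\eps_{i-L}$ with standard normal innovations, $\rho\in(0,\frac12]$ and $L\in\N$. All covariance matrices of this sequence have eigenvalues at least $(1-\rho)^2\ge\frac14$. The same holds for conditional covariance matrices, whose inverses are principal submatrices of inverse covariance matrices. A Gaussian density with covariance matrix $\Sigma$ satisfies $\int|\partial_mf|\le((\Sigma^{-1})_{mm})^{1/2}$, so (H) holds with $D=2$ for any weights. Since $\sum_{h\ge1}\delta_1(h)\le2\rho$, the bound \eqref{eq:claim} would give $\beta(1)\le2C\sqrt\rho$ for all $L$.

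	Now take $U=(X_1,\dots,X_L)$ and $V=(X_{L+1},\dots,X_{2L})$. The pairs $(U_i,V_i)$ are i.i.d. As $L\to\infty$, the average $L^{-1}\sum_iU_iV_i$ tends in probability to $\rho$ under the joint law, and to $0$ under the product law. Hence $\beta(1)\to1$, which contradicts \eqref{eq:claim} for small $\rho$.
\end{example}

The error lies in Proposition 2 of \cite{heinrichs2026}. Its proof yields a metric with weights $1/w_m$, whereas the weights $w_m$ are used afterwards. We work under the following assumptions, in which $p,q\in[1,\infty)$.

\begin{assumption}\label{ass:causal}
	The array has a representation $X_{i,n}=G_{i,n}(\Fc_i)$ with measurable filters $G_{i,n}$, and $\sup_{i,n}\|X_{i,n}\|_p<\infty$.
\end{assumption}

\begin{assumption}\label{ass:score}
	There is a constant $D>0$ and, for all $2\le i\le n$, a random variable $S_{i,n}$ with $\|S_{i,n}\|_q\le D$, such that
	\begin{equation*}
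		\ex[\partial_i\phi(X_{1,n},\dots,X_{n,n})]=-\ex[\phi(X_{1,n},\dots,X_{n,n})S_{i,n}]
	\end{equation*}
	for all bounded $\phi:\R^n\to\R$ with bounded continuous gradient.
\end{assumption}

If the $n$-th row has a density $f$ with integrable weak derivatives, the identity holds with the score $\partial_if/f$, evaluated at that row. For $q=2$, Assumption \ref{ass:score} thus bounds the diagonal of the Fisher information matrix.

Define $\bar p=\min\{p,2\}$ and $1/\gamma=\max\{1,1/p+1/q\}$, and let
\begin{equation}\label{eq:Lambda}
	\Theta_m=\Big(\sum_{h\ge m}\delta_p(h)^{\bar p}\Big)^{1/\bar p},\qquad
	\Lambda_k=\Big(\sum_{m\ge k}\Theta_m^{\gamma}\Big)^{1/\gamma},\qquad
	\kappa^*=\frac1{\bar p}+\frac1\gamma.
\end{equation}
Further, let $K_1=1$, $K_p=2$ for $1<p<2$, and $K_p=\sqrt{p-1}$ for $p\ge2$.

\begin{theorem}\label{thm:upper}
	Under Assumptions \ref{ass:causal} and \ref{ass:score},
	\begin{equation*}
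		\beta(k)\le2\sqrt{K_pD\Lambda_k}\qquad\text{for all }k\in\N.
	\end{equation*}
	In particular, $\delta_p(h)=O(h^{-\kappa})$ with $\kappa>\kappa^*$ implies $\beta(k)=O(k^{-(\kappa-\kappa^*)/2})$.
\end{theorem}

Apart from the constant and the trivial bound $\beta(k)\le1$, this cannot be improved.

\begin{theorem}\label{thm:lower}
	Let $p,q\in[1,\infty)$ and $D>0$, and let $(d_h)_{h\in\N}$ be any non-negative sequence. Define $\Lambda_k^d\in[0,\infty]$ by \eqref{eq:Lambda} with $d_h$ in place of $\delta_p(h)$. There is an array satisfying Assumptions \ref{ass:causal} and \ref{ass:score}, with $\delta_p(h)\le d_h$ for all $h\in\N$, such that
	\begin{equation*}
		\beta(k)\ge C^{-1}\min\Big\{1,\sqrt{D\Lambda_k^d}\Big\}\qquad\text{for all }k\in\N,
	\end{equation*}
	where $C$ depends only on $q$.
\end{theorem}

Consequently, under our assumptions the bounds $\delta_p(h)\le d_h$ guarantee $\beta$-mixing if and only if $\Lambda_1^d<\infty$. The arrays in Theorem \ref{thm:lower} are not stationary. The next result shows that, for $1/p+1/q\ge1$, stationarity improves neither the critical exponent nor the rate, and neither does passing from $\beta$ to $\alpha$.

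\begin{theorem}\label{thm:stat}
	Let $1/p+1/q\ge1$ and $\kappa>\kappa^*$. There are constants $C$ and $D$, depending only on $p,q,\kappa$, such that each of the following holds for some centered stationary sequence $X_i=G(\Fc_i)$ that satisfies Assumptions \ref{ass:causal} and \ref{ass:score}, as well as {\rm(H)} for every choice of weights.
	\begin{enumerate}
		\item[(i)] $\delta_p(h)\le Ch^{-\kappa}$ for all $h$, and $\alpha(k)\ge C^{-1}k^{-(\kappa-\kappa^*)/2}$ at an arbitrary prescribed lag $k$.
		\item[(ii)] $\delta_p(h)\le Ch^{-\kappa}$ for all $h$, and $\alpha(k)\ge C^{-1}k^{-(\kappa-\kappa^*)/2}/\log(k+1)$ for all $k$.
		\item[(iii)] $\delta_p(h)\le Ch^{-\kappa^*}$ for all $h$, and the sequence is not $\beta$-mixing.
		\item[(iv)] $\delta_p(h)\le Ch^{-\kappa^*}(\log(h+1))^{1/\gamma}$ for all $h$, and the sequence is not strongly mixing.
	\end{enumerate}
\end{theorem}

\begin{remark}
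	Condition (H) implies Assumption \ref{ass:score} with $q=1$ and constant $D/w_1$. Indeed, take $S_{i,n}=(\partial_1f/f)(X_{i,n},\dots,X_{n,n})$, where $f$ is the conditional density in (H) for $j=i-1$ and $k=1$. The marginal part of (H) is not needed, and the conditional part is needed only in mean. Under the hypotheses of \cite{heinrichs2026}, Theorem \ref{thm:upper} therefore gives
	\begin{equation*}
		\beta(k)\le2\sqrt{D/w_1}\,\sum_{m\ge k}\Big(\sum_{h\ge m}\delta_1(h)\Big)^{1/2}.
	\end{equation*}
	The first term of this series has the form \eqref{eq:claim}, and it determines the order of the series if $\Theta_{m+1}\le\rho\Theta_m$ for all $m$ and some $\rho<1$. On the other hand, Theorem \ref{thm:stat}(iv) provides a sequence with $\delta_1(h)=O(h^{-3}\log^2h)$ that satisfies all of those hypotheses and is not strongly mixing.
\end{remark}

\begin{remark}
	Assumption \ref{ass:score} can be checked without computing the joint density. For instance, let $X_{i,n}=\eps_i+F_{i,n}(\eps_{i-1},\eps_{i-2},\dots)$, where $\eps_0$ has an absolutely continuous density $f$. Suppose that $F_{i,n}$ is continuously differentiable in any finite set of its arguments, with $|\partial_hF_{i,n}|\le b_h$ and $b=\sum_hb_h<1$. Given $\Fc_0$, the map from the $n$-th row to $(\eps_1,\dots,\eps_n)$ has Jacobian determinant $1$, so that we may take
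	\begin{equation*}
		S_{i,n}=\sum_{l=i}^n\frac{f'}{f}(\eps_l)\frac{\partial\eps_l}{\partial X_{i,n}}.
	\end{equation*}
	The last factor is bounded in modulus by the coefficient of $z^{l-i}$ in $(1-\sum_hb_hz^h)^{-1}$. Hence $D=\|(f'/f)(\eps_0)\|_q/(1-b)$ is admissible whenever it is finite.

	For $q=1$, the exponent $\gamma=p/(p+1)$ is the one known for linear processes from \cite{pham1985}. Our optimality statements concern general filters, and special models such as linear ones may mix faster.
\end{remark}

%% ====================
\section{Auxiliary Results} \label{sec:aux}
%% ====================

Propositions \ref{prop:interp} and \ref{prop:beta} are used for the upper bound, and Propositions \ref{prop:model} and \ref{prop:detect} for the lower bounds. Throughout, $\|\cdot\|$ is an arbitrary norm on $\R^\nu$, $\|\cdot\|_*$ is its dual norm, and $N$ is a standard Gaussian vector in $\R^\nu$, independent of everything else. The density of $\tau N$ is denoted by $\varphi_\tau$.

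The first result is an inequality of Hardy--Landau--Littlewood type. For the Euclidean norm and on Riemannian manifolds, such inequalities are due to \cite{bogachev2015}, \cite{bogachev2018} and \cite{bogachev2022}. \cite{cavalletti2021} proved a related estimate in metric measure spaces, in which the size of the nodal set takes the role of the gradient. We need weighted $\ell^p$-norms of arbitrary dimension, and argue with the optimal maps of \cite{gangbo1996} and the displacement interpolation of \cite{mccann1997}.

\begin{proposition}[Interpolation inequality]\label{prop:interp}
	Let $f\in C^1(\R^\nu)$ satisfy $\int(1+\|x\|)|f(x)|\diff x<\infty$ and $\int f=0$. Let $W(f)$ be the supremum of $\int\phi f$ over all $\phi$ that are $1$-Lipschitz for $\|\cdot\|$. Then
	\begin{equation*}
		\Big(\frac12\int|f|\Big)^2\le W(f)\int\|\nabla f\|_*.
	\end{equation*}
\end{proposition}

\begin{proof}
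	The case $f=0$ is trivial. By homogeneity, we may then assume that the positive and negative parts $f^\pm$ are densities of probability measures $\mu^\pm$. By the Kantorovich--Rubinstein theorem, $W(f)$ is the least mean of $\|x-y\|$ among all couplings of $\mu^+$ and $\mu^-$.

	\textit{Step 1: A transport map.} Fix $\tau>0$ and let $Q(z)=\ex\|z+\tau N\|$. This function is smooth, convex and Lipschitz, its Hessian is bounded, and
	\begin{equation}\label{eq:Q}
		\|z\|\le Q(z)\le\|z\|+\tau\ex\|N\|.
	\end{equation}
	For $v\neq0$, the distributional derivative $\partial_v^2\|\cdot\|$ is a non-negative measure. It is not zero, because the norm is not affine on $\R v$. Its convolution with $\varphi_\tau$ is therefore positive. Thus $\nabla^2Q$ is positive definite everywhere, and $\nabla Q$ is a diffeomorphism onto an open set.

	Let $\Pi$ be a coupling of $\mu^+$ and $\mu^-$ that minimizes the mean of $Q(x-y)$. By Kantorovich duality \citep[Theorems 4.1 and 5.10]{villani2009}, such a coupling exists, and there is a function of the form $\psi(x)=\inf_y\{Q(x-y)-\chi(y)\}$ with $\psi(x)+\chi(y)=Q(x-y)$ for $\Pi$-almost all $(x,y)$. Hence $\Pi$ is concentrated on
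	\begin{equation*}
		\Gamma=\{(x,y):x\text{ minimizes }Q(\cdot-y)-\psi\}.
	\end{equation*}
	By the properties of $Q$, the function $\psi$ is finite, and it becomes concave after subtracting a suitable quadratic. Alexandrov's theorem \citep[Theorem 14.25]{villani2009} shows that, at almost every $x$, it has a second-order Taylor expansion, whose matrix $\nabla^2\psi(x)$ is also the derivative at $x$ of $\nabla\psi$ relative to its domain. If $x$ is such a point and $(x,y)\in\Gamma$, then $\nabla Q(x-y)=\nabla\psi(x)$, and $\nabla^2Q(x-y)-\nabla^2\psi(x)$ is positive semidefinite. In particular,
	\begin{equation*}
		y=T(x):=x-(\nabla Q)^{-1}(\nabla\psi(x)).
	\end{equation*}
	So $T$ pushes $\mu^+$ forward to $\mu^-$. Choose a Borel set $E$ of such points, with $\mu^+(E)=1$, on which $(x,T(x))\in\Gamma$ and $f(x)>0>f(T(x))$. At each $x\in E$, the map $T$ is differentiable relative to $E$, with
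	\begin{equation*}
		T'(x)=A^{-1}\big(A-\nabla^2\psi(x)\big),\qquad A=\nabla^2Q(x-T(x)).
	\end{equation*}
	This matrix is similar to $A^{-1/2}(A-\nabla^2\psi(x))A^{-1/2}$, so its eigenvalues are real and non-negative.

	\textit{Step 2: Interpolation.} For $0<t<1$, let $T_t(x)=(1-t)x+tT(x)$. We claim that $T_t$ is injective on $E$. Suppose that $T_t(x_1)=T_t(x_2)$, and let $z_i=x_i-T(x_i)$. Then $x_1-x_2=t(z_1-z_2)$, and the definition of $\Gamma$ gives
	\begin{align*}
		Q(z_1)+Q(z_2)&\le Q(x_1-T(x_2))+Q(x_2-T(x_1))\\
		&=Q(tz_1+(1-t)z_2)+Q((1-t)z_1+tz_2).
	\end{align*}
	Strict convexity forces $z_1=z_2$, and hence $x_1=x_2$.

	A map $F:E\to\R^\nu$ that is differentiable relative to $E$ is Lipschitz on each of countably many Borel sets covering $E$. It therefore satisfies the area formula \citep[Theorem 3.2.5]{federer1969}
	\begin{equation}\label{eq:area}
		\int_B\phi(F(x))|\det F'(x)|\diff x=\int\phi(y)\,\#\{x\in B:F(x)=y\}\diff y,
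	\end{equation}
	for Borel sets $B\subset E$ and Borel functions $\phi\ge0$. With $F=T$, we get
	\begin{equation*}
		\int_Bf\le\mu^-(T(B))\le\int_Bf^-(T(x))\det T'(x)\diff x.
	\end{equation*}
	As $B$ is arbitrary, $\det T'(x)\ge f(x)/f^-(T(x))$ for almost all $x\in E$. Applying $1-t+t\lambda\ge\lambda^t$ to the eigenvalues of $T'(x)$, we obtain for these $x$ and all $t$
	\begin{equation}\label{eq:det}
		\det T_t'(x)\ge(\det T'(x))^t\ge\min\{1,\det T'(x)\}\ge\frac{f(x)}{f(x)-f(T(x))}.
	\end{equation}

	\textit{Step 3: Conclusion.} Integration along the segment from $x$ to $T(x)$ gives
	\begin{equation*}
		f(x)-f(T(x))\le\|x-T(x)\|\int_0^1\|\nabla f(T_t(x))\|_*\diff t.
	\end{equation*}
	Combine this with \eqref{eq:det}, and apply \eqref{eq:area} to the injective maps $T_t$. It follows that
	\begin{equation*}
		\int_E\frac{f(x)}{\|x-T(x)\|}\diff x\le\int_0^1\int_E\|\nabla f(T_t(x))\|_*\det T_t'(x)\diff x\diff t\le\int\|\nabla f\|_*.
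	\end{equation*}
	By \eqref{eq:Q} and the optimality of $\Pi$, we also have
	\begin{equation*}
		\int_E\|x-T(x)\|f(x)\diff x\le W(f)+\tau\ex\|N\|.
	\end{equation*}
	By the Cauchy--Schwarz inequality, the product of the two left-hand sides is at least $(\int_Ef)^2=1$. Letting $\tau\to0$ completes the proof.
\end{proof}

We now turn this into a bound for the $\beta$-coefficient of two vectors.

\begin{proposition}[Coupling and score]\label{prop:beta}
	Let $U$ be a random vector, and let $V,\tilde V,S$ be integrable random vectors in $\R^\nu$. Suppose that $\tilde V$ has the law of $V$ and is independent of $U$, and that $\ex[\nabla_v\phi(U,V)]=-\ex[\phi(U,V)S]$ for all bounded $\phi$ with bounded continuous gradient. Then
	\begin{equation*}
		\beta(U,V)^2\le2\,\ex\|V-\tilde V\|\;\ex\|S\|_*.
	\end{equation*}
\end{proposition}

\begin{proof}
	Let $\ex_u$ denote integration with respect to a regular conditional law of $(V,\tilde V,S)$ given $U=u$. For $\tau>0$, define
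	\begin{equation*}
		f_u(y)=\ex_u[\varphi_\tau(y-V)]-\ex[\varphi_\tau(y-V)],
	\end{equation*}
	so that $\beta(U,V+\tau N)=\frac12\ex\int|f_U|$. For almost every $u$, the function $f_u$ satisfies the hypotheses of Proposition \ref{prop:interp}, and its second term equals $\ex_u[\varphi_\tau(y-\tilde V)]$. Since convolution with $\varphi_\tau$ does not increase Lipschitz constants, $W(f_u)\le\ex_u\|V-\tilde V\|$.

	Test functions of the form $\phi(u,v)=\phi_0(u)\varphi_\tau(y-v)$ show that
	\begin{equation*}
		\ex_u[\nabla\varphi_\tau(y-V)]=\ex_u[\varphi_\tau(y-V)S]
	\end{equation*}
	for each $y$ and almost every $u$. Both sides are continuous in $y$, so the null set can be chosen independently of $y$. The same identity holds with $\ex$ in place of $\ex_u$, and hence $\int\|\nabla f_u\|_*\le\ex_u\|S\|_*+\ex\|S\|_*$. Proposition \ref{prop:interp} and the Cauchy--Schwarz inequality now yield
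	\begin{equation*}
		\beta(U,V+\tau N)^2\le2\,\ex\|V-\tilde V\|\;\ex\|S\|_*.
	\end{equation*}
	The total variation distance is lower semicontinuous under weak convergence, so we may let $\tau\to0$.
\end{proof}

All lower bounds come from one construction. Each observation displays a discrete label, and at randomly marked times its conditional density carries a fast oscillation, whose sign and size depend on earlier labels. The oscillation moves the observation very little, but it can be detected.

Let $Z=Z'+Z''$ with independent summands, where $Z'$ is uniform on $(0,2\pi)$ and $Z''$ has a density $g_0$ proportional to $\exp\{-1/(x(2\pi-x))\}$ on $(0,2\pi)$. Then $Z$ takes values in $(0,4\pi)$, and its density $g$ is smooth and satisfies $\sum_{l\in\Z}g(x+2\pi l)=1/(2\pi)$. Since $(g'/g)(Z)=\ex[(g_0'/g_0)(Z'')|Z]$, the number $I_q=\|(g'/g)(Z)\|_q$ is finite. For $|u|\le\frac12$ and $M\in\N$, the map
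\begin{equation*}
	\Psi_{u,M}(x)=x+\frac uM\sin(Mx)
\end{equation*}
has derivative in $[\frac12,\frac32]$ and maps $(0,4\pi)$ onto itself.

The innovations are $\eps_t=(\xi_t,\upsilon_t,Z_t)$, with independent components. Here $\pr(\xi_t=l)=2^{-|l|-1}$ for $l\in\Z\setminus\{0\}$, $\upsilon_t$ is uniform on $(0,1)$, and $Z_t$ has the law of $Z$. Let $\zeta_0=0$ and, for $c\in(0,1]$,
\begin{equation*}
	\zeta_c(x)=\begin{cases}
		\frac c2\sgn(x), & p\ge2,\\
		\frac12\sgn(x)\,\mathbf 1\{|x|>\lceil\log_2c^{-p}\rceil\}, & p<2.
	\end{cases}
\end{equation*}
These functions are odd and bounded by $\frac12$. Since $\pr(|\xi_0|>l)=2^{-l}$ for $l\in\N_0$,
\begin{equation}\label{eq:zeta}
	\|\zeta_c(\xi_0)\|_p\le c/2,\qquad c^{\bar p}/8\le\ex[\zeta_c(\xi_0)^2]\le c^{\bar p}/4.
\end{equation}
Consider a finite sum $Y=\sum_h\zeta_{c_h}(\xi_h)$ with $\frac12\le\sum_hc_h^{\bar p}\le1$. Its variance $\sigma^2$ lies in $[\frac1{16},\frac14]$, and $\ex[Y^4]\le3\sigma^4+\sigma^2/4\le\sigma^2$. From $\sin^2y\ge y^2-y^4/3$, we obtain
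\begin{equation}\label{eq:sin}
	\ex[\sin^2Y]\ge1/24.
\end{equation}

The following parameters are chosen for each time $t$ and each \textit{mark} $r\in\N$. They may also depend on the row $n$, which we suppress.
\begin{itemize}
	\item A probability $\lambda_{t,r}\in[0,2^{1-r}]$, with $\sum_r\lambda_{t,r}\le1$. Marks with $\lambda_{t,r}=0$ are omitted from all definitions and sums.
	\item An amplitude $a_{t,r}\in(0,\frac12]$ and a number $s_{t,r}>0$.
	\item Weights $c_{t,r,h}\ge0$ for $h\in\N$, finitely many of them non-zero, with $\sum_hc_{t,r,h}^{\bar p}=1$.
\end{itemize}
Let $J_t\in\N_0$ be a function of $\upsilon_t$ with $\pr(J_t=r)=\lambda_{t,r}$ for $r\ge1$, and define
\begin{equation*}
	M_{t,r}=\bigg\lceil\frac{2s_{t,r}}{a_{t,r}\lambda_{t,r}^{1/q}}\bigg\rceil,\qquad
	B_{t,r}=\sin\Big(\sum_{h\ge1}\zeta_{c_{t,r,h}}(\xi_{t-h})\Big).
\end{equation*}
Put $a_{t,0}=B_{t,0}=0$ and $M_{t,0}=1$. With a fixed injection $\iota:\Z\times\N_0\to\N$ of polynomial growth, let
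\begin{equation}\label{eq:model}
	X_t=4\pi\,\iota(\xi_t,r)+\Psi_{a_{t,r}B_{t,r},\,M_{t,r}}^{-1}(Z_t)\qquad\text{on }\{J_t=r\}.
\end{equation}
The label $(\xi_t,J_t)$ can be read off from $X_t$. It has geometric tails, so Assumption \ref{ass:causal} holds. Given the $\sigma$-algebra $\Lc$ generated by all labels, the $X_t$ are independent.

\begin{proposition}[Properties of the construction]\label{prop:model}
	The array \eqref{eq:model} has the following properties, where suprema extend over all times and rows.
	\begin{enumerate}
		\item[(a)] $\delta_p(h)\le\sup_t\sum_r\lambda_{t,r}^{1/p+1/q}a_{t,r}^2\,c_{t,r,h}/s_{t,r}$ for all $h\in\N$.
		\item[(b)] If $D=\frac32I_q+1+4\sup_t(\sum_rs_{t,r}^q)^{1/q}$ is finite, then Assumption \ref{ass:score} holds with this constant, and so does {\rm(H)} for every choice of weights.
		\item[(c)] $\ex[\cos(M_{t,r}X_t)|\Lc]=a_{t,r}B_{t,r}/2$ on $\{J_t=r\}$.
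	\end{enumerate}
\end{proposition}

\begin{proof}
	(a) By \eqref{eq:zeta}, replacing $\eps_{t-h}$ changes $B_{t,r}$ by at most $c_{t,r,h}$ in $L^p$, and this change is independent of $J_t$. Moreover, $|\Psi_{u,M}^{-1}-\Psi_{u',M}^{-1}|\le2|u-u'|/M$. Hence $X_t$ changes by at most $\sum_r2\lambda_{t,r}^{1/p}a_{t,r}c_{t,r,h}/M_{t,r}$ in $L^p$. It remains to insert the definition of $M_{t,r}$.

	(b) The variable $R=\Psi_{u,M}^{-1}(Z)$ has the smooth, compactly supported density
	\begin{equation}\label{eq:density}
		x\mapsto g(\Psi_{u,M}(x))\,(1+u\cos Mx),
	\end{equation}
	whose logarithmic derivative at $R$ equals
	\begin{equation*}
		\frac{g'}{g}(Z)(1+u\cos MR)-\frac{uM\sin MR}{1+u\cos MR}.
	\end{equation*}
	Let $f_t$ be the density of $X_t$ given $\Lc$, which is a translate of a density \eqref{eq:density}. Integration by parts given $\Lc$ yields the identity in Assumption \ref{ass:score} with $S_t=(f_t'/f_t)(X_t)$, and
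	\begin{equation*}
		|S_t|\le\tfrac32|(g'/g)(Z_t)|+2a_{t,J_t}M_{t,J_t}.
	\end{equation*}
	Since $\lambda_{t,r}^{1/q}a_{t,r}M_{t,r}\le2s_{t,r}+\frac12\lambda_{t,r}^{1/q}$, Minkowski's inequality bounds the $L^q$-norm of the last term by $4(\sum_rs_{t,r}^q)^{1/q}+1$. Thus $\|S_t\|_q\le D$.

	For $U,V$ as in \eqref{eq:UV}, the conditional density of $V$ given $U$ is the mixture $\ex[\prod_{t=j+k}^nf_t(x_t)|U]$. The $L^1$-norm of its derivative in $x_t$ is at most
	\begin{equation*}
		\ex\Big[\int|f_t'|\,\Big|\,U\Big]\le\tfrac32I_q+2\ex[a_{t,J_t}M_{t,J_t}]\le D,
	\end{equation*}
	because $J_t$ is independent of $U$. The same argument applies without conditioning, which proves (H).

	(c) We have $\Psi_{u,M}(x+2\pi)=\Psi_{u,M}(x)+2\pi$. Summing \eqref{eq:density} over shifts by $2\pi\Z$ therefore shows that $R$ modulo $2\pi$ has density $(1+u\cos Mx)/(2\pi)$. Hence $\ex[\cos MR]=u/2$.
\end{proof}

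The oscillations are detected by a Riesz product, a classical device from the theory of lacunary series.

\begin{proposition}[Lower bound for $\beta$]\label{prop:detect}
	In a row of the array \eqref{eq:model}, let $\Tc\subset\{j+k,\dots,n\}$. To each $t\in\Tc$ assign a mark $r(t)$ such that $B_{t,r(t)}$ depends only on $\xi_1,\dots,\xi_j$, and write $a_t=a_{t,r(t)}$. Let $v_t\ge0$, $t\in\Tc$, be functions of $(J_i)_{i\in\Tc}$ such that $v_t=0$ unless $J_t=r(t)$, $\sum_tv_t^2\le1$ and $\sum_tv_ta_t\le1$. Then
	\begin{equation*}
		\beta(k)\ge\frac1{400}\,\ex\Big[\sum_{t\in\Tc}v_ta_t\Big].
	\end{equation*}
\end{proposition}

\begin{proof}
	Write $B_t=B_{t,r(t)}$ and $M_t=M_{t,r(t)}$, and define
	\begin{equation*}
		\Phi=\operatorname{Im}\prod_{t\in\Tc}\big(1+\mathrm i\,v_tB_t\cos(M_tX_t)\big).
	\end{equation*}
	With $U,V$ as in \eqref{eq:UV}, the $B_t$ are functions of $U$, and the $v_t\cos(M_tX_t)$ are functions of $V$. Further, $|\Phi|\le\prod_t(1+v_t^2)^{1/2}<2$. The vector $(B_t)_{t\in\Tc}$ has a symmetric law, and reversing its sign reverses the sign of $\Phi$. So $\Phi$ has mean zero under $\pr_U\otimes\pr_V$, and $\ex[\Phi]\le4\beta(k)$.

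	Let $x_t=v_ta_tB_t^2/2$ and $x=\sum_tx_t\le\frac12$. By conditional independence and Proposition \ref{prop:model}(c),
	\begin{equation*}
		\ex[\Phi|\Lc]=\operatorname{Im}\prod_{t\in\Tc}(1+\mathrm ix_t)\ge x-(\sinh x-x)\ge x/2.
	\end{equation*}
	Since $v_t$ and $B_t$ are independent, \eqref{eq:sin} gives $\ex[\Phi]\ge\frac1{96}\ex[\sum_tv_ta_t]$.
\end{proof}

%% ====================
\section{Proof of Theorem \ref{thm:upper}} \label{sec:proof}
%% ====================

We may assume that $\Lambda_k<\infty$. If $1/p+1/q<1$, then Assumption \ref{ass:score} also holds with the smaller exponent $p/(p-1)$, which leads to the same value $\gamma=1$. So we may also assume that $1/\gamma=1/p+1/q\ge1$.

Fix $n$ and $j$, and let $U,V$ be as in \eqref{eq:UV}. Define $\tilde X_{i,n}$ by replacing $\eps_l$ with $\eps_l^*$ in $G_{i,n}(\Fc_i)$ for all $l\le j$. Then $\tilde V=(\tilde X_{j+k,n},\dots,\tilde X_{n,n})$ has the law of $V$ and is independent of $U$.

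We estimate the coupling error by the martingale argument of \cite{wu2005}. Let $i=j+m$ and $Y_h=\ex[X_{i,n}|\eps_{i-h},\dots,\eps_i]$. This martingale converges to $X_{i,n}$ in $L^p$, and its differences
\begin{equation*}
	\Delta_h=Y_h-Y_{h-1}=\ex\big[G_{i,n}(\Fc_i)-G_{i,n}(\Fc_i^{[h]})\,\big|\,\eps_{i-h},\dots,\eps_i\big]
\end{equation*}
satisfy $\|\Delta_h\|_p\le\delta_p(h)$. For martingale differences, we have
\begin{equation*}
	\Big\|\sum_h\Delta_h\Big\|_p\le K_p\Big(\sum_h\|\Delta_h\|_p^{\bar p}\Big)^{1/\bar p}.
\end{equation*}
This is the triangle inequality for $p=1$. It is due to \cite{vonbahr1965} for $1<p<2$, and to \cite{rio2009} for $p\ge2$. Thus $\|X_{i,n}-Y_{m-1}\|_p\le K_p\Theta_m$. As $Y_{m-1}$ depends only on $\eps_{j+1},\dots,\eps_i$, the same bound holds with $\tilde X_{i,n}$ in place of $X_{i,n}$. Therefore
\begin{equation}\label{eq:coupling}
	\|X_{j+m,n}-\tilde X_{j+m,n}\|_p\le2K_p\Theta_m.
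\end{equation}

Next, we choose the norm. Index the coordinates of $V$ by $m=k,\dots,n-j$, take any numbers $\theta_m>\Theta_m$, and define
\begin{equation*}
	\|x\|=\Big(\sum_m|x_m/\eta_m|^p\Big)^{1/p},\qquad\eta_m=\theta_m^{\gamma/q}.
\end{equation*}
The exponent conjugate to $p$ is at least $q$, so $\|y\|_*\le(\sum_m|\eta_my_m|^q)^{1/q}$. Note that $(\theta_m/\eta_m)^p=\eta_m^q=\theta_m^\gamma$. With $S=(S_{j+k,n},\dots,S_{n,n})$, Jensen's inequality, \eqref{eq:coupling} and Assumption \ref{ass:score} give
\begin{equation*}
	\ex\|V-\tilde V\|\le2K_p\Big(\sum_m\theta_m^\gamma\Big)^{1/p},\qquad
	\ex\|S\|_*\le D\Big(\sum_m\theta_m^\gamma\Big)^{1/q}.
\end{equation*}
By Proposition \ref{prop:beta}, $\beta(U,V)^2\le4K_pD(\sum_m\theta_m^\gamma)^{1/\gamma}$. Letting $\theta_m\downarrow\Theta_m$ and taking the supremum over $j$ and $n$ proves the bound.

Finally, if $\delta_p(h)=O(h^{-\kappa})$ with $\kappa>\kappa^*$, then $\Theta_m=O(m^{1/\bar p-\kappa})$ and $\Lambda_k=O(k^{\kappa^*-\kappa})$.
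\qed

%% ====================
\section{Proof of Theorem \ref{thm:lower}} \label{sec:proof_lower}
%% ====================

Multiplying an array by $b>0$ multiplies $\delta_p$ by $b$, divides $D$ by $b$, and leaves $\beta(k)$ unchanged. We may therefore assume that $D=\frac32I_q+5$. Since $\beta(k)$ is a supremum over rows, it suffices to design a separate row of the array \eqref{eq:model} for each $k$ with $\Lambda_k^d>0$. In all remaining rows, no marks are used.

Fix such a $k$ and let $\Lambda=\min\{\Lambda_k^d/2,1/4\}$. By monotone convergence and homogeneity, there are $L\ge k$ and $b\in(0,1]$ such that the numbers
\begin{equation*}
	\theta_m=b\Big(\sum_{h=m}^Ld_h^{\bar p}\Big)^{1/\bar p}
	\qquad\text{satisfy}\qquad\sum_{m=k}^L\theta_m^\gamma=\Lambda^\gamma.
\end{equation*}
Take a row of length $n\ge2L$ that has not been used for a smaller $k$, and let $j=L$. Let $\Tc$ consist of the times $t=j+m$ with $k\le m\le L$ and $\theta_m>0$. We use only the mark $r=1$, and only at these times, so we drop the index $r$. For $t=j+m\in\Tc$, let $s_t=1$ and
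\begin{equation*}
	c_{t,h}=\frac{b\,d_h}{\theta_m}\,\mathbf 1\{m\le h\le L\}.
\end{equation*}
Then $\sum_hc_{t,h}^{\bar p}=1$, and $B_t$ depends only on $\xi_1,\dots,\xi_j$. The other parameters are chosen according to two cases.

If $1/p+1/q\ge1$, let $\lambda_t=(\theta_m/\Lambda)^\gamma$ and $a_t=\sqrt\Lambda$. Let $v_t$ be the indicator that $t$ is the first time in $\Tc$ with $J_t=1$. Since $\sum_t\lambda_t=1$, such a time exists with probability at least $1-1/e$, and $\ex[\sum_tv_ta_t]\ge\sqrt\Lambda/2$.

If $1/p+1/q<1$, then $\gamma=1$. Let $\lambda_t=1$, $a_t=\sqrt{\theta_m}$ and $v_t=\sqrt{\theta_m/\Lambda}$. Then $\sum_tv_t^2=1$ and $\sum_tv_ta_t=\sqrt\Lambda$.

In both cases, $a_t\le\frac12$ and $\lambda_t^{1/p+1/q}a_t^2=\theta_m$. Proposition \ref{prop:model} shows that $\delta_p(h)\le d_h$ and that Assumption \ref{ass:score} holds with the constant $D$. By Proposition \ref{prop:detect},
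\begin{equation*}
	\beta(k)\ge\frac{\sqrt\Lambda}{800}\ge\frac1{1600}\min\Big\{1,\sqrt{\Lambda_k^d}\Big\}.
\end{equation*}
Since the normalized value of $D$ depends only on $q$, the theorem follows.
\qed

%% ====================
\section{Proof of Theorem \ref{thm:stat}} \label{sec:proof_stat}
%% ====================

We use \eqref{eq:model} for all $t\in\Z$, with parameters that do not depend on $t$. The resulting sequence has the form $X_t=G(\Fc_t)$. By stationarity, we may place the end of the past at time $0$. Subtracting the mean afterwards affects none of the assertions.

For $r\in\N$ and numbers $\omega_r\in[0,1]$, let
\begin{equation*}
	\lambda_r=\omega_r2^{-r},\qquad c_{r,h}=c_r\,\mathbf 1\{2^{r+1}<h\le2^{r+2}\},\qquad c_r=2^{-(r+1)/\bar p}.
\end{equation*}
Each lag belongs to at most one mark. As $1/\gamma=1/p+1/q$, Proposition \ref{prop:model}(a) gives $\delta_p(h)=0$ for $1\le h\le4$, and
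\begin{equation}\label{eq:delta_stat}
	\delta_p(h)\le\omega_r^{1/\gamma}a_r^2s_r^{-1}\,2^{-r\kappa^*}\qquad\text{for }2^{r+1}<h\le2^{r+2}.
\end{equation}
By Proposition \ref{prop:model}(b), Assumption \ref{ass:score} and (H) hold whenever $\sum_rs_r^q<\infty$. This is the case for $s_r=r^{-1/\gamma}$, because $q/\gamma=1+q/p>1$.

We claim that
\begin{equation}\label{eq:alpha_stat}
	\alpha(2^r)\ge\omega_ra_r/480.
\end{equation}
Let $\Tc_r=\{2^r+1,\dots,2^{r+1}\}$, and let $Y$ be the sum of $\zeta_{c_r}(\xi_i)$ over $-2^{r+1}\le i<-2^r$. For $t\in\Tc_r$, the variable $B_{t,r}$ involves the $\xi_i$ with $t-2^{r+2}\le i<t-2^{r+1}$. These indices are negative and include the $2^r$ indices that occur in $Y$. Thus $B_{t,r}=\sin(Y+Y_t)$, where $Y_t$ is symmetric, independent of $Y$, and has variance at most $\frac14$. Since $2^rc_r^{\bar p}=\frac12$, we can apply \eqref{eq:sin} and obtain
\begin{equation*}
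	\ex[B_{t,r}\sin Y]=\ex[\sin^2Y]\,\ex[\cos Y_t]\ge\frac1{24}\cdot\frac78\ge\frac1{30}.
\end{equation*}
Let $\tau$ be the first $t\in\Tc_r$ with $J_t=r$. It is independent of the $\xi_i$, and it exists with probability at least $1-e^{-\omega_r}\ge\omega_r/2$. Define $\Phi=\cos(M_rX_\tau)$ if $\tau$ exists, and $\Phi=0$ otherwise. By Proposition \ref{prop:model}(c),
\begin{equation*}
	\ex[\Phi\sin Y]=\frac{a_r}2\sum_{t\in\Tc_r}\pr(\tau=t)\,\ex[B_{t,r}\sin Y]\ge\frac{\omega_ra_r}{120}.
\end{equation*}
Here $\sin Y$ is a centered function of finitely many $X_i$ with $i\le0$, and $\Phi$ is a function of $(X_t)_{t\in\Tc_r}$. Both are bounded by $1$, so the left-hand side is at most $4\alpha(2^r)$. This proves \eqref{eq:alpha_stat}. It remains to choose the parameters.

(i) Take $r\in\N$ with $2^{r-1}\le k\le2^r$. Use only this mark, with $\omega_r=s_r=1$ and $a_r=2^{-1-r(\kappa-\kappa^*)/2}$. Then \eqref{eq:delta_stat} gives $\delta_p(h)\le4^\kappa h^{-\kappa}$, and \eqref{eq:alpha_stat} gives $\alpha(k)\ge\alpha(2^r)\ge(2k)^{-(\kappa-\kappa^*)/2}/960$.

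(ii) Use all marks, with $\omega_r=1/r$, $s_r=r^{-1/\gamma}$ and $a_r$ as in (i). Again $\delta_p(h)\le4^\kappa h^{-\kappa}$. For $2^{r-1}\le k\le2^r$, we now have $\alpha(k)\ge(2k)^{-(\kappa-\kappa^*)/2}/(960r)$, where $r\le1+\log_2k$.

(iii) Let $\omega_r=1/r$, $s_r=r^{-1/\gamma}$ and $a_r=\frac12$, so that $\delta_p(h)\le4^{\kappa^*}h^{-\kappa^*}$. Given $k$, choose $r_0\le r_1$ with $2^{r_0}\ge k$. Let $\Tc$ be the disjoint union of $\Tc_{r_0},\dots,\Tc_{r_1}$, with $r(t)=r$ on $\Tc_r$. Let $v_t$ be the indicator that $t$ is the first time in $\Tc$ with $J_t=r(t)$. After a shift of time, Proposition \ref{prop:detect} applies and yields
\begin{equation*}
	\beta(k)\ge\frac1{800}\bigg(1-\exp\Big(-\sum_{r=r_0}^{r_1}\frac1r\Big)\bigg).
\end{equation*}
Letting $r_1\to\infty$ shows that $\beta(k)\ge1/800$ for all $k$.

(iv) Let $\omega_r=1$, $s_r=r^{-1/\gamma}$ and $a_r=\frac12$. By \eqref{eq:delta_stat}, $\delta_p(h)\le4^{\kappa^*}h^{-\kappa^*}(\log_2h)^{1/\gamma}$. By \eqref{eq:alpha_stat}, $\alpha(k)\ge1/960$ for all $k$.
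\qed

\end{document}
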